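# Near-Optimal Federated Learning When Models Span Several Lossy Packets

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, how many rounds strongly convex Federated Learning (FL) needs over lossy channels. A model occupies $m\ge1$ packets that are lost separately. Each client has its own weight, gradient noise, and downlink and uplink loss probabilities. We give an explicit complexity formula, an algorithm that attains it, and a matching lower bound for all uncoded zero-respecting algorithms. The gap between the bounds depends on neither the condition number nor the accuracy. The result improves the convergence theorem of Rodio et al. for `UPGA-PL`: gradients and data heterogeneity may be unbounded, and losses disappear from the leading error term. It also answers their question on partially received messages for this class of algorithms. With $K$ identical clients and otherwise ideal conditions, the slowdown due to downlink losses can be divided by $K^{1/\max(m,2)}$ and essentially no more, even if clients compute on incomplete models.**

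***Index Terms*—Federated Learning, Packet Loss, Acceleration, Lower Bounds.**

## I. Introduction

In Federated Learning (FL), a server and many clients fit a common model by exchanging messages, often over wireless links that drop packets. Rodio et al. [1] showed that losses need not prevent convergence. Their algorithm `UPGA-PL` reweights the updates that arrive and reaches the optimum at rate $\mathcal O(1/t)$. It treats each message as either delivered or lost, and they asked whether the server or the clients could profit from a message that arrives in part.

Several lines of work bear on this question. Methods for uneven client participation reuse or track past updates [2]–[4], and the one in [4] converges linearly, without acceleration. Methods that tolerate missing parts of a model have been proposed [5]–[7], but to our knowledge without matching lower bounds. The closest tight result is due to He, Huang, and Yuan [8]. It covers compressed uplinks with a reliable downlink, exact gradients, and equal weights. Accelerated methods that compress both directions also exist [11], [12], but there the sender knows what was delivered. For sparsified downlinks, Tyurin [9] proved a lower bound using a nonconvex function.

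This paper treats both directions, any number of packets, unequal clients, and stochastic gradients together. Its contributions are:

- We propose `NPA-PL`, an accelerated algorithm that polls clients on nested time scales, and we bound its number of rounds for every loss profile (Theorem 1).
- We prove a lower bound that matches up to logarithmic factors (Theorem 2). It uses a smooth *convex* function on which a client cannot progress until it holds several specified packets.
- We evaluate the complexity in closed form for identical clients. The gain over the rates of [8], [10] can be polynomial in the number of clients, already for $m=1$.

## II. Problem Description and Background

A server and clients $\mathcal K=\{1,\dots,K\}$ solve

$$\min_{w\in\mathbb R^n}\ F(w):=\sum_{k\in\mathcal K}\alpha_kF_k(w),\qquad \alpha_k>0,\quad \sum_k\alpha_k=1. \tag{1}$$

Let $w^*$ be the minimizer and $F^*=F(w^*)$. Training starts at $w_1=0$, with $F(w_1)-F^*\le\Delta$. We write $\alpha(S)=\sum_{k\in S}\alpha_k$ and $\alpha_{\min}=\min_k\alpha_k$.

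The coordinates are split into $m$ fixed blocks of equal size. A message consists of $m$ packets, and packet $i$ carries block $i$ of the vectors being sent, plus a short header. A round has three phases:

1. The server sends a message to each client. Each packet reaches client $k$ with probability $d_k>0$.
2. Each client computes at most $E$ stochastic gradients.
3. Each client sends a message. Each packet of client $k$ reaches the server with probability $u_k>0$.

Set $\tau_k=\max(1/d_k,1/u_k)$ and $\tau=\max_k\tau_k$.

`UPGA-PL` uses a client only if the whole exchange succeeds within one round, so its loss probability is $p_k=1-(d_ku_k)^m$. For $L$-smooth, $\mu$-strongly convex objectives and $\kappa=L/\mu$, Theorem 1 of [1] states

$$\mathbb E F(w_{t+1})-F^*\le\frac{\kappa}{8\kappa+t}\Big(\frac{2EC}{\mu}+4L\|w_1-w^*\|^2\Big), \tag{2}$$

$$C=\sum_k\alpha_k^2\sigma_k^2+2(E-1)^2G^2+6L\Gamma+EG^2\sum_k\alpha_k^2\frac{p_k}{1-p_k}.$$

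Here $\sigma_k^2$ and $G^2$ bound the variance and the second moment of the stochastic gradients, and $\Gamma$ measures data heterogeneity.

There are two stronger baselines. First, one can retransmit until everything arrives and run accelerated SGD [10]. With exact gradients, accuracy $\varepsilon$ then costs about $\sqrt\kappa\,\tau\ln(\Delta/\varepsilon)$ rounds. Second, for independent unbiased uplink compressors of relative variance $\omega$, the optimal number of rounds is, up to logarithms [8],

$$\Big(\omega+\big(1+\omega/\sqrt K\big)\sqrt\kappa\Big)\ln(1/\varepsilon). \tag{3}$$

A lossy uplink acts as such a compressor with $\omega=1/u-1$. A lossy downlink does not, because a client that misses a packet does not know where to evaluate its gradient.

## III. Proposed Algorithm and Its Analysis

Write $[x]=\min(1,x)$. For $h>0$, $\lambda\in(0,1]$, and a target accuracy $\varepsilon$, define

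$$q_k(h)=[hd_k]^m[hu_k],\qquad \nu_k(\lambda)=\frac{\varepsilon\sqrt{\mu L}}{\lambda^{3/2}\sigma_k^2},\qquad r_k(h,\lambda)=q_k(h)\,[hE\nu_k(\lambda)], \tag{4}$$

with $\nu_k=\infty$ if $\sigma_k=0$. Roughly, $q_k(h)$ is the probability that within $h$ rounds client $k$ receives a whole model and returns a given block. The last factor of $r_k$ discounts noisy clients. Let

$$\Lambda=\lceil\log_2(32m\tau/\alpha_{\min})\rceil .$$

`NPA-PL` (Nested Polling with Acceleration under Packet Losses) combines rare long polls that reach everyone with frequent short polls that reach a few clients.

**Levels and classes.** Fix an integer $h_0\ge2$. Let $h_\ell=2^\ell h_0$, and let $J\ge0$ be the first index with $h_J\ge\tau$. Then $J+1\le\Lambda$. The *class* $c(k)$ of client $k$ is the smallest $\ell<J$ such that

$$r_k(h_\ell,4^{-\ell-1})\ge4^\ell\alpha_k, \tag{5}$$

and $c(k)=J$ if there is none. Let $\mathcal K_c$ be the set of clients of class $c$. For each class the server keeps query points $y^c_c,\dots,y^c_J$.

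**Polls.** A poll of level $\ell<J$ lasts $4\Lambda h_\ell$ rounds and involves the clients of classes $c\le\ell$.

1. For $\Lambda h_\ell$ rounds, the server sends the pair $(y^c_\ell,y^c_{\ell+1})$.
2. For $2\Lambda h_\ell$ rounds, each client holding all $m$ packets averages $E\Lambda h_\ell$ stochastic gradients at each of the two points.
3. For $\Lambda h_\ell$ rounds, that client sends the first average minus the second.

A given block of the reply reaches the server with probability

$$\pi_{k\ell}=\big(1-(1-d_k)^{\Lambda h_\ell}\big)^m\big(1-(1-u_k)^{\Lambda h_\ell}\big).$$

The result $g_\ell$ is the sum of the replies with weights $\alpha_k/\pi_{k\ell}$, missing blocks being set to zero.

A poll of level $J$ has the same three steps but asks every client for the gradient at $y^c_J$ only. It is repeated until one attempt delivers all blocks of all clients. Its result $g_J$ uses the weights $\alpha_k$.

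**Stages.** The algorithm runs in stages, each starting from the output of the previous one. A stage with parameter $\gamma$ uses

$$\beta=\mu\gamma,\qquad B=(J+1)\gamma,\qquad \theta^c_\ell=\frac{2^{-\ell}B}{J+1-c}\ \ge 2^{-\ell}\gamma .$$

It has $N$ steps, where $N$ is the least multiple of $2^J$ with $N\ge16B$. The steps are cut into consecutive *$\ell$-periods* of length $2^\ell$. Given the current *anchors* $a^c_\ell$, put

$$X^c(z)=\frac{z+\sum_{\ell=c}^J\theta^c_\ell a^c_\ell}{1+\sum_{\ell=c}^J\theta^c_\ell}. \tag{6}$$

---

**Algorithm 1: one stage of `NPA-PL`**

**Input:** model $w$; parameter $\gamma$.

1. Set $\zeta_\ell=w$ and $a^c_\ell=w$ for $0\le c\le\ell\le J$.
2. **For** $s=1,\dots,N$:
   - Set $y^c_c=X^c(\zeta_c)$, and $y^c_\ell=a^c_\ell$ for $\ell>c$.
   - For each $\ell$-period starting at $s$, refresh $g_\ell$ by a poll of level $\ell$.
   - Define $z_s$ by $\ \beta\sum_{\ell=0}^J2^{-\ell}(z_s-\zeta_\ell)=-\sum_{\ell=0}^Jg_\ell$.
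   - For each $c$-period ending at $s$, let $\bar z$ be the mean of $z$ over it, and set $x^c_i=X^c(\bar z)$ for all its steps $i$.
   - For each $\ell$-period ending at $s$, replace $\zeta_\ell$ by the mean of $z$ over it, and $a^c_\ell$ (for $c\le\ell$) by the mean of $x^c$ over it.

**Output:** $w^+=(Bw+\sum_sz_s)/(B+N)$. If $N/2^J$ attempts at level $J$ fail, stop at once and output $w$.

---

The nested gradient differences follow [13], and the anchors extend the momentum of Katyusha [14]. Querying slow clients less often is a form of gradient sliding [15], which has previously been combined with variance reduction [16].

### A. Convergence Analysis

**Assumption 1.** *Every $F_k$ is $L$-smooth.*

**Assumption 2.** *Every $F_k$ is $\mu$-strongly convex.*

**Assumption 3.** *Client $k$ has a stochastic gradient oracle that uses fresh randomness at each call, is unbiased, and has variance at most $\sigma_k^2$.*

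**Assumption 4.** *Packet deliveries are independent of each other and of the oracles.*

Unlike [1], we assume no bound on the gradients.

**Definition 1.** For nonempty $S\subseteq\mathcal K$, let $h_\varepsilon(S)$ be the least $h\in[1,\tau]$ with $\sum_{k\in S}r_k(h,\alpha(S))\ge1$, or $\tau$ if there is none. The *effective delay* is

$$H_\varepsilon=\max_{S}\sqrt{\alpha(S)}\;h_\varepsilon(S).$$

Define $h_\infty(S)$ and $H_\infty$ in the same way with $q_k$ in place of $r_k$. Finally, let

$$V=\sum_k\alpha_k^2\sigma_k^2,\qquad Q_\varepsilon=\frac{V}{\mu E\varepsilon},\qquad T_\varepsilon=\big(\tau+\sqrt\kappa H_\infty\big)\ln\frac\Delta\varepsilon+\sqrt\kappa H_\varepsilon+Q_\varepsilon. \tag{7}$$

Informally, $h_\varepsilon(S)$ is the wait for the first usable answer from $S$. We always have $1\le H_\infty\le H_\varepsilon\le\tau$. Throughout, $\mathcal O$ and $\Omega$ hide absolute constants only.

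**Theorem 1** (Upper bound). *Let Assumptions 1–4 hold and $0<\varepsilon\le\Delta/2$. With the parameters of Appendix A, `NPA-PL` outputs $\hat w$ with $\mathbb EF(\hat w)-F^*\le\varepsilon$ within a deterministic number of rounds*

$$t=\mathcal O\Big(\min\Big\{\Lambda^4T_\varepsilon,\ \ \Lambda\sqrt\kappa\,\tau\ln\frac\Delta\varepsilon+Q_\varepsilon\Big\}\Big). \tag{8}$$

For the converse, we adapt the algorithm class of [9], [17] to packets.

**Definition 2.** Each node has a set of *known* coordinates, initially empty. A client learns the support of every stochastic gradient it computes. The recipient of packet $i$ learns all coordinates of block $i$ known to the sender. An algorithm is *uncoded zero-respecting* if each query is supported on coordinates known to the querying client, and the output is supported on coordinates known to the server.

This class contains `UPGA-PL` and `NPA-PL`. It allows randomization, acknowledgments, local steps, unlimited memory, and any number of vectors per message. It also allows computation on incomplete models, for example with stale values in the missing blocks.

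**Theorem 2** (Lower bound). *Fix $m,E,L,\mu,\Delta$ and $(\alpha_k,\sigma_k,d_k,u_k)_{k\in\mathcal K}$, with $\kappa\ge576$ and $\max_k\alpha_k\le1/2$. Let $\varepsilon\le(\alpha_{\min}/16)^4\Delta$ and $b=\min(m,\lceil\log_2K\rceil)$. Suppose that an uncoded zero-respecting algorithm achieves $\mathbb EF(\hat w)-F^*\le\varepsilon$ in $t$ rounds on all problems, of any dimension, that satisfy Assumptions 1–4 with these parameters. Then*

$$t=\Omega\big(T_\varepsilon/b^2\big). \tag{9}$$

### B. Discussion

*a) Comparison with `UPGA-PL`:* Bound (2) gives about $\kappa EC/(\mu\varepsilon)$ rounds, with $C\ge V$. In the second bound of (8), the coefficient of $1/\varepsilon$ is smaller by a factor of order at least $\kappa E^2$. It involves neither $G$, $\Gamma$, nor the losses. That second bound is essentially accelerated SGD [10] with retransmissions. The new results are the first bound and its converse.

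*b) Partially received messages:* The server of `NPA-PL` uses every block it receives, so $u_k$ enters (4) with exponent one. Its clients discard models that are still incomplete at the deadline, so $d_k$ enters with exponent $m$. By Theorem 2, computing on incomplete models would save at most logarithmic factors in the worst case.

*c) Scope:* Like `UPGA-PL`, our algorithm needs the loss probabilities. It also needs $\sigma_k$, $\Delta$, and $\varepsilon$. Downlink messages depend on the class, so a server restricted to broadcasting serves the classes in turn and pays at most another factor $\Lambda$. Downlink packets hold blocks of two vectors. If only one is allowed, the two points travel separately, and the first bound in (8) holds with $2m$ in place of $m$. Theorem 2 does not cover coding across blocks or adaptive repacking of coordinates.

## IV. Explicit Rates for Identical Clients

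**Corollary 1.** *Let $\alpha_k=1/K$, $d_k=d$, $u_k=u$, $\sigma_k=\sigma$, and write $q=q_k$. Then*

$$H_\infty=\max\Big\{1,\ \frac{\tau}{\sqrt K},\ \frac1{dK^{1/m}},\ \frac1{(Kd^mu)^{1/(m+1)}}\Big\}. \tag{10}$$

*Moreover $H_\varepsilon=\max\{H_\infty,\min(\tau,h')\}$, where $h'$ is the least $h\ge1$ with $Kq(h)\,hE\varepsilon\sqrt{\mu L}\ge\sigma^2$.*

The following comparisons ignore logarithmic factors.

*a) Reliable downlink:* For $d=1$ and $\sigma=0$, we recover the rate (3) of [8] for every $m$.

*b) Losses in both directions:* Take $m=1$, $\sigma=0$, and $d=u=K^{-1/2}$. Retransmission needs $\sqrt{K\kappa}$ rounds. Formula (3) gives at least as many, even if one grants that it applies to failed round trips with $\omega=1/(du)-1$. `NPA-PL` needs $\sqrt K+\sqrt\kappa$.

*c) Reliable uplink:* For $u=1$, we get $H_\infty=\max\{1,K^{-1/\max(m,2)}/d\}$. A large population therefore masks downlink losses only while $m$ is small compared with $\log K$.

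*d) An intermediate regime:* For $u=1$ and $Q_\varepsilon\le\sqrt\kappa\,\tau$, noise contributes $Q_\varepsilon^{1/(m+1)}(\sqrt\kappa\,\tau)^{m/(m+1)}$ rounds. Where this term dominates, the optimal error falls like $t^{-(m+1)}$. It joins the lossless curve $V/(\mu Et)$ near $t=\sqrt\kappa\,\tau$.

## V. Conclusions

Up to logarithmic factors, $T_\varepsilon$ is the number of rounds that uncoded zero-respecting FL needs under independent packet losses. The two directions behave differently: single blocks are useful on the uplink, whereas in the worst case a client needs nearly the whole model. We leave open the exact logarithmic factors, as well as coded transmissions and correlated losses in this multi-packet model.

## Appendix

### A. Proof of Theorem 1

Throughout this subsection, $h_0\ge2H_\varepsilon$. We use two facts.

First, $q_k(h)<1$ for $h<\tau_k$. Hence $h_\varepsilon(\{k\})\ge\tau_k$, and

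$$\alpha_k\tau_k^2\le H_\varepsilon^2\le h_0^2. \tag{11}$$

Second, $q_k(h)=\min\{1,(hd_k)^m,hu_k,(hd_k)^mhu_k\}$. Thus $h^2/q_k(h)$ is a maximum of monomials in $h$, and on any interval it is largest at an endpoint.

**Lemma 1.**

*(a) $\alpha(\mathcal K_c)\le4^{-c}$ for all $c$.*

*(b) If $c(k)\le\ell<J$, then $\pi_{k\ell}\ge q_k(h_\ell)/2$ and $\alpha_k(1/\pi_{k\ell}-1)\le2\cdot4^{-\ell}$.*

*(c) $\displaystyle\sum_k\sum_{\ell=c(k)}^J\frac{\alpha_k^2\sigma_k^2}{q_k(h_\ell)}\le(J+1)\big(V+16h_0E\varepsilon\sqrt{\mu L}\big)$.*

*Proof of Lemma 1.* (a) Let $U_\ell=\{k:c(k)\ge\ell\}$. We show $\alpha(U_\ell)\le4^{-\ell}$ by induction, the case $\ell=0$ being clear. Suppose that it holds for some $\ell<J$ but that $\alpha(U_{\ell+1})>4^{-\ell-1}$. Then

$$h_\varepsilon(U_{\ell+1})<2^{\ell+1}H_\varepsilon\le h_\ell<\tau.$$

The function $r_k$ is nondecreasing in $h$ and nonincreasing in $\lambda$, and (5) fails on $U_{\ell+1}$. Therefore

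$$1\le\sum_{k\in U_{\ell+1}}r_k(h_\ell,4^{-\ell-1})<4^\ell\alpha(U_{\ell+1})\le1,$$

a contradiction.

(b) By concavity, $1-(1-p)^{\Lambda h}\ge1-e^{-\Lambda[hp]}\ge(1-e^{-\Lambda})[hp]$ for $p\in(0,1]$. Since $(m+1)e^{-\Lambda}\le1/16$, the first claim follows.

For the second claim, suppose first that $x=h_\ell/\tau_k\ge1$. Then $\pi_{k\ell}\ge1/2$ and

$$1-\pi_{k\ell}\le(m+1)e^{-\Lambda x}\le e^{-\Lambda(x-1)}\le x^{-2},$$

so (11) gives the claim.

Otherwise $h_{c(k)}\le h_\ell<\tau_k$. The function $\alpha_kh^2/q_k(h)$ is at most $h_0^2$ at $h_{c(k)}$ by (5), and at $\tau_k$ by (11). The same bound then holds at $h_\ell$. Hence $\alpha_k/\pi_{k\ell}\le2\alpha_k/q_k(h_\ell)\le2\cdot4^{-\ell}$.

(c) Let $c<J$. For $k\in\mathcal K_c$, (5) gives $\alpha_k\sigma_k^2/q_k(h_c)\le8\cdot4^ch_0E\varepsilon\sqrt{\mu L}$. With (a),

$$\sum_{k\in\mathcal K_c}\frac{\alpha_k^2\sigma_k^2}{q_k(h_c)}\le8h_0E\varepsilon\sqrt{\mu L}.$$

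Next, $q_k(2h)\ge[2q_k(h)]$, so $\sum_{\ell=c}^J1/q_k(h_\ell)\le J+1+2/q_k(h_c)$. For class $J$ this sum equals $1$. Summing over the classes proves (c). □

**Lemma 2.** *If $\gamma\ge5\sqrt\kappa$, the output of a stage satisfies*

$$\mathbb EF(w^+)-F^*\le\frac{F(w)-F^*}{4}+\frac{\varepsilon}{\gamma}\Big(64\sqrt\kappa+\frac{4(J+1)Q_\varepsilon}{\Lambda h_0}\Big). \tag{12}$$

*The stage lasts at most $4(J+2)\Lambda h_0N$ rounds.*

*Proof of Lemma 2.* Steps 1–3 analyze the stage without its stopping rule. Anchors, query points, $\zeta_\ell$, and $g_\ell$ denote the values in force when $z_s$ is computed.

*Step 1: one class.* Fix $c$ and drop it from the superscripts. Let $f=\sum_{k\in\mathcal K_c}\alpha_kF_k$, which is convex and $4^{-c}L$-smooth by Lemma 1(a). During a $c$-period, the point $y=y_c$ and all anchors are constant.

Let $\tilde f$ be the linearization of $f$ at $y$. Put $D_\ell=f(a_\ell)-\tilde f(a_\ell)\ge0$ and $W=1+\sum_\ell\theta_\ell\ge2^{-c}\gamma$. By (6),

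$$Wx_s=\bar z+\sum_\ell\theta_\ell a_\ell,\qquad x_s-y=\frac{\bar z-\zeta_c}{W}.$$

Smoothness gives

$$Wf(x_s)\le\tilde f(\bar z)+\sum_\ell\theta_\ell\tilde f(a_\ell)+\frac{L2^{-c}}{2\gamma}\|\bar z-\zeta_c\|^2.$$

Since $\tilde f(w^*)\le f(w^*)$, we obtain

$$f(x_s)-f(w^*)+\sum_\ell\theta_\ell\big(f(x_s)-f(a_\ell)\big)\le\langle\nabla f(y),\bar z-w^*\rangle-\gamma\sum_\ell2^{-\ell}D_\ell+\frac{L2^{-c}}{2\gamma}\|\bar z-\zeta_c\|^2. \tag{13}$$

Sum (13) over $s$. On the right, convexity lets us replace $\bar z$ by $z_s$.

On the left, each new anchor is the mean of $x$ over the preceding period. By Jensen's inequality and telescoping,

$$\sum_s\theta_\ell\big(f(x_s)-f(a_\ell)\big)\ge2^\ell\theta_\ell\big(f(a_\ell^{\rm end})-f(w)\big).$$

Summing the identity $\bar z=x_s+\sum_\ell\theta_\ell(x_s-a_\ell)$ in the same way, and using $\sum_\ell2^\ell\theta_\ell=B$, gives

$$(N+B)w^+=\sum_sx_s+\sum_\ell2^\ell\theta_\ell a_\ell^{\rm end}.$$

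By Jensen's inequality again, the summed left side of (13) is at least $(N+B)f(w^+)-Bf(w)-Nf(w^*)$.

*Step 2: all classes.* Let $e_\ell$ be $g_\ell$ minus its conditional mean given the history before its poll. The points $y^c_\ell$ and $y^c_{\ell+1}$ are constant during an $\ell$-period, so the conditional means telescope:

$$\sum_c\nabla f^c(y^c_c)=\sum_\ell(g_\ell-e_\ell).$$

By the definition of $z_s$,

$$\Big\langle\sum_\ell g_\ell,\,z_s-w^*\Big\rangle=\frac\beta2\sum_\ell2^{-\ell}\Big(\|\zeta_\ell-w^*\|^2-\|z_s-w^*\|^2-\|z_s-\zeta_\ell\|^2\Big).$$

By Jensen's inequality, the first two terms telescope over $s$ to at most $\frac{(J+1)\beta}2\|w-w^*\|^2\le B(F(w)-F^*)$. Moreover,

$$-\langle e_\ell,z_s-w^*\rangle\le-\langle e_\ell,\zeta_\ell-w^*\rangle+\frac{2^\ell}\beta\|e_\ell\|^2+\frac{\beta2^{-\ell}}4\|z_s-\zeta_\ell\|^2.$$

The first term on the right has mean zero, because $\zeta_\ell$ is fixed before the poll. Since $\beta\gamma\ge25L$, we have $L/(2\gamma)\le\beta/4$, so the total coefficient of each $\|z_s-\zeta_\ell\|^2$ is nonpositive. Adding Step 1 over the classes gives

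$$(N+B)\big(\mathbb EF(w^+)-F^*\big)\le2B\big(F(w)-F^*\big)+\sum_s\mathbb E\Big(\sum_\ell\frac{2^\ell}\beta\|e_\ell\|^2-\gamma\sum_{c\le\ell\le J}2^{-\ell}D^c_\ell\Big), \tag{14}$$

where the last sum runs over pairs $(c,\ell)$.

*Step 3: variance.* For $\ell<J$ and $c=c(k)\le\ell$, let $Y_{k\ell}=\nabla F_k(y^c_\ell)-\nabla F_k(y^c_{\ell+1})$. The reply of client $k$ has mean $Y_{k\ell}$ and variance at most $2\sigma_k^2/(E\Lambda h_\ell)$. Clients are independent and blocks are orthogonal, so

$$\mathbb E\|e_\ell\|^2\le\sum_{k:\,c(k)\le\ell}\alpha_k^2\Big(\Big(\frac1{\pi_{k\ell}}-1\Big)\mathbb E\|Y_{k\ell}\|^2+\frac{2\sigma_k^2}{\pi_{k\ell}E\Lambda h_\ell}\Big). \tag{15}$$

At the top level, $\mathbb E\|e_J\|^2\le V/(E\Lambda h_J)$.

A convex $L$-smooth function satisfies [18, Theorem 2.1.5]

$$\|\nabla F_k(a)-\nabla F_k(y)\|^2\le2L\big(F_k(a)-F_k(y)-\langle\nabla F_k(y),a-y\rangle\big).$$

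Adding and subtracting $\nabla F_k(y^c_c)$ in $Y_{k\ell}$ therefore gives, at every step,

$$\sum_{k\in\mathcal K_c}\alpha_k\|Y_{k\ell}\|^2\le4L\big(D^c_\ell+D^c_{\ell+1}\big).$$

By Lemma 1(b), the first part of (15) thus contributes to (14) a coefficient of at most

$$\frac{8L}\beta\big(2^{-\ell}+2^{-\ell+1}\big)\le\gamma2^{-\ell}$$

on $\mathbb ED^c_\ell$. The negative terms of (14) absorb it.

By Lemma 1(b) and (c), the remaining contribution per step is at most

$$\frac{4(J+1)}{\beta E\Lambda h_0}\big(V+16h_0E\varepsilon\sqrt{\mu L}\big).$$

As $J+1\le\Lambda$, this is at most the last term of (12). Since $N\ge16B$, the stage without stopping satisfies (12) with $1/8$ in place of $1/4$.

*Step 4: stopping and duration.* An attempt at level $J$ fails with probability at most $2Kme^{-\Lambda}\le1/16$. The expected number of failures before $N/2^J$ successes is therefore at most $N/(15\cdot2^J)$. By Markov's inequality, the stage stops early with probability at most $1/15$. This adds at most $(F(w)-F^*)/15$ to the expected error, which proves (12).

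Each level below $J$ takes $4\Lambda h_0N$ rounds in total, and level $J$ takes at most twice as many. □

*Proof of Theorem 1.* Run $R=\lceil\log_4(2\Delta/\varepsilon)\rceil$ stages, where stage $i$ uses

$$\gamma_i=512\sqrt\kappa+\frac{32(J+1)Q_\varepsilon}{\Lambda h_0}\,2^{i-R}.$$

By (12), the final expected error is at most

$$4^{-R}\Delta+\frac\varepsilon8\sum_{i=1}^R4^{i-R}\big(1+2^{R-i}\big)\le\frac\varepsilon2+\frac\varepsilon6+\frac\varepsilon4<\varepsilon.$$

This requires the initial error to be at most $\Delta$ only in expectation. Since $N\le16B+2^J$ and $2^Jh_0\le\max(h_0,2\tau)$, the number of rounds is

$$\mathcal O\Big((J+1)^2\Lambda\big(\sqrt\kappa\,h_0+\tau\big)\ln\frac\Delta\varepsilon+(J+1)^3Q_\varepsilon\Big). \tag{16}$$

The choice $h_0=\lceil2\tau\rceil$ gives $J=0$ and the second bound in (8).

For the first bound, let $\varepsilon_1=\max\{\varepsilon,\max_k\sigma_k^2/(E\sqrt{\mu L})\}$, so that $H_{\varepsilon_1}=H_\infty$. We apply (16) twice.

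The first run has target $\varepsilon_1$ and $h_0=\lceil2H_\infty\rceil$, and it is skipped if $\varepsilon_1\ge\Delta/2$. It costs $\mathcal O(\Lambda^3T_\varepsilon)$ rounds.

The second run has initial bound $\min(\Delta,2\varepsilon_1)$, target $\varepsilon$, and $h_0=\lceil2H_\varepsilon\rceil$. We have

$$\frac{\varepsilon_1}\varepsilon\le1+\frac{Q_\varepsilon}{\alpha_{\min}^2\sqrt\kappa}\le\frac{\tau}{\alpha_{\min}^2}\Big(1+\frac{Q_\varepsilon}{\sqrt\kappa H_\varepsilon}\Big).$$

Hence $\sqrt\kappa H_\varepsilon\ln(2\varepsilon_1/\varepsilon)\le2\Lambda\sqrt\kappa H_\varepsilon+Q_\varepsilon$, and the second run costs $\mathcal O(\Lambda^4T_\varepsilon)$ rounds. □

### B. Proof of Theorem 2

We use a chain of coordinates [18], shared between two groups of clients [19], with an oracle that randomly hides the next coordinate [20]. The idea of requiring several coordinates before a client can advance is due to Tyurin [9], whose function is nonconvex. To keep convexity, we use the distance to a cone, obtained by homogenizing the standard linear relaxation of a logical AND.

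For an integer $b\ge1$, let $\mathbf n=(-(b-1),\sqrt b\,\mathbf 1,-1)\in\mathbb R\times\mathbb R^b\times\mathbb R$, so that $b^2\le\|\mathbf n\|^2\le2b^2$. Define the convex cone

$$\mathcal C=\big\{z=(v,x,v'):\ v\ge0,\ \ \sqrt b\,x_i\le v\ \text{ for all }i,\ \ \langle\mathbf n,z\rangle\le0\big\}.$$

For a threshold $\xi>0$, let $\Phi(z)=\frac12\operatorname{dist}(z,\mathcal C)^2$ if this distance is at most $\xi$, and $\Phi(z)=\xi\operatorname{dist}(z,\mathcal C)-\xi^2/2$ otherwise.

The *gate* $\Phi$ is the Moreau envelope of $\xi\operatorname{dist}(\cdot,\mathcal C)$. It is therefore convex and $1$-smooth, with $\|\nabla\Phi\|\le\xi$ and $\nabla\Phi(0)=0$. Within distance $\xi$ of $\mathcal C$, its gradient is $z$ minus the projection of $z$ on $\mathcal C$.

**Lemma 3.** *If $x$ has a zero entry, then $\nabla\Phi(v,x,0)$ vanishes in the coordinate $v'$ and in every coordinate where $x$ is zero.*

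*Proof of Lemma 3.* Let $P$ be the orthogonal projection that sets these coordinates to zero. It keeps at most $b-1$ entries of $x$. On $\mathcal C$, each entry is at most $v/\sqrt b$ and $v\ge0$, so $P\mathcal C\subseteq\mathcal C$. Consequently $\operatorname{dist}(Pz,\mathcal C)\le\operatorname{dist}(z,\mathcal C)$, and $\Phi(Pz)\le\Phi(z)$ for all $z$. The point $(v,x,0)$ thus minimizes $\Phi$ on $(v,x,0)+\ker P$, and the gradient there is orthogonal to $\ker P$. □

**Lemma 4.** *Let $t$ be as in Theorem 2. Let $S\subseteq\mathcal K$, $\lambda=\alpha(S)$, and $0<\Delta'\le\Delta$. Let $1\le b\le m$ be any integer with $\sqrt{\kappa\lambda}\ge24b$. Take either $\chi_k=1$ for all $k$, or $\chi_k=[216\,b(\Delta'/\varepsilon)\nu_k(\lambda)]$ for all $k$. Suppose that $\bar h>0$ satisfies $\bar h<1$ or*

$$\sum_{k\in S}[\bar hd_k]^b\,[\bar hu_k]\,[\bar hE\chi_k]\le\frac12. \tag{17}$$

*Then*

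$$t\ge\frac{\bar h\sqrt{\kappa\lambda}}{96\,b}\ln\frac{\Delta'}{256\,\varepsilon}.$$

*Proof of Lemma 4.* *Step 1: the instance.* Choose $S'\subseteq S$ with $\lambda/4\le\alpha(S')\le1/2$. If $\lambda\le1/2$, take $S$ itself. Otherwise take one client of weight at least $1/4$ or, if there is none, add clients until their weight reaches $1/4$.

Put

$$\delta=\frac6{\sqrt{\kappa\lambda}},\quad \rho=1-2b\delta\ge\frac12,\quad A=\sqrt{\frac{\Delta'b\delta}{\mu}},\quad \varphi=\frac{\mu(2-\delta)\rho}{1-\rho},\quad \psi=b\varphi+\mu(1-\delta),$$

and take $\xi=\delta A$.

The variables are scalars $v_0,\dots,v_M$ and vectors $x_1,\dots,x_M\in\mathbb R^b$, where $M>t$ is large. Every $v_j$ lies in block $1$, and entry $i$ of every $x_j$ lies in block $i$. Unused coordinates equalize the block sizes. Define

$$P_1=\frac{\varphi\|\mathbf n\|^2}{b\delta}\sum_{j=1}^M\Phi(v_{j-1},x_j,v_j),$$

$$P_2=\frac\psi{2\delta}\sum_{j=1}^M\Big\|x_j-\frac{v_{j-1}}{\sqrt b}\mathbf 1\Big\|^2+\frac12\Big(\frac\varphi\rho-\mu\Big)v_M^2-\frac{\varphi A}\rho v_0 .$$

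Clients in $S'$ hold $F_k=\frac\mu2\|w\|^2+P_1/\alpha(S')$. All others hold $F_k=\frac\mu2\|w\|^2+P_2/(1-\alpha(S'))$.

We have $\mu\le\varphi/\rho\le\mu/(b\delta)$ and $\psi\le2\mu/\delta$. Thus $\varphi\|\mathbf n\|^2/(b\delta)$ and $\psi/\delta$ are both at most $2\mu/\delta^2$. Each variable occurs in at most two gates, and the quadratic terms of $P_2$ involve disjoint sets of variables. Hence $P_1$ and $P_2$ are convex with smoothness constant at most $4\mu/\delta^2=L\lambda/9$. Both groups have weight at least $\lambda/4$, so Assumptions 1 and 2 hold.

Clients outside $S'$ have exact gradients. For $k\in S'$, let $j$ be the largest index with $x_j\ne0$ at the query point, if there is one. The oracle multiplies $\partial P_1/\partial v_j$ by a Bernoulli$(\chi_k)$ coin divided by $\chi_k$, and is otherwise exact. It is unbiased. Also,

$$\Big|\frac1{\alpha(S')}\frac{\partial P_1}{\partial v_j}\Big|^2\le(L\delta A)^2=\frac{216\,b\Delta'\sqrt{\mu L}}{\lambda^{3/2}},$$

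so its variance is at most $(L\delta A)^2(1-\chi_k)/\chi_k\le\sigma_k^2$.

*Step 2: the minimizer.* We claim that $w^*$ is given by

$$v_j=A\rho^j,\qquad x_j=(1-\delta)v_{j-1}\mathbf 1/\sqrt b .$$

At this point, $\langle\mathbf n,(v_{j-1},x_j,v_j)\rangle=b\delta v_{j-1}$. Projecting on the half-space $\langle\mathbf n,\cdot\rangle\le0$ does not decrease the first coordinate and decreases $x_j$, so the projection lies in $\mathcal C$. The distance is $b\delta v_{j-1}/\|\mathbf n\|\le\xi$. Gate $j$ therefore contributes $\varphi v_{j-1}\mathbf n$ to $\nabla F$.

It follows that $\nabla_{x_j}F$ is proportional to $\mu(1-\delta)+b\varphi-\psi=0$. For $0\le j<M$,

$$\frac{\partial F}{\partial v_j}=v_j\Big(\mu-\frac\varphi\rho-(b-1)\varphi+\psi\Big)=v_j\Big(\mu(2-\delta)-\varphi\frac{1-\rho}\rho\Big)=0,$$

where for $j=0$ the linear term supplies $-\varphi/\rho$. The term in $v_M^2$ makes $\partial F/\partial v_M$ vanish as well. This proves the claim.

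Only the linear term of $F$ can be negative, so $F(0)-F^*\le\varphi A^2/\rho\le\Delta'$.

*Step 3: progress.* Let $t_0=0$. For $j\ge1$, let $t_j$ be the first round at whose end the server knows $v_j$.

For $j\ge1$, the following holds through the end of round $t_j$: no node knows a coordinate of $x_{j+1},v_{j+1},x_{j+2},\dots$, and no client outside $S'$ knows $v_j$. This follows by induction over queries and deliveries. Clients outside $S'$ preserve it because $P_2$ couples $v_j$ only with $x_{j+1}$. Clients in $S'$ preserve it by Lemma 3 and $\nabla\Phi(0)=0$.

In particular, for every $j\ge0$ with $t_j$ finite, nobody knows an entry of $x_{j+1}$ at the end of round $t_j$, and $t_{j+1}>t_j$.

Now consider a client of $S'$ that does not yet know $v_{j+1}$, during rounds $t_j+1,\dots,t_{j+1}$. By Lemma 3, its queries reveal no new entry of $x_{j+1}$. They reveal $v_{j+1}$ only if all entries of $x_{j+1}$ are nonzero and the coin equals one. So $t_{j+1}-t_j\le\bar h$ requires that, for some $k\in S'$, three independent events occur in the $\lfloor\bar h\rfloor$ rounds after $t_j$:

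- each of the downlink packets $1,\dots,b$ is delivered at least once;
- one of the client's $E\lfloor\bar h\rfloor$ coins, drawn in advance, equals one;
- uplink packet $1$ is delivered at least once.

By a union bound and the hypothesis on $\bar h$, this has conditional probability at most $1/2$.

Let $I\le t<M$ be the largest $j$ with $t_j\le t$. At most $t/\bar h+1$ of the indices $j=0,\dots,I$ satisfy $t_{j+1}-t_j>\bar h$. The expected number of such indices is at least $\frac12\mathbb E(I+1)$. Hence $\mathbb E(I+1)\le2t/\bar h+2$.

*Step 4: error.* The output has $v_j=0$ for all $j>I$. By strong convexity,

$$F(\hat w)-F^*\ge\frac{\mu A^2}2\sum_{j=I+1}^M\rho^{2j}\ge\frac{\Delta'}8\big(\rho^{2I+2}-\rho^{2M+2}\big).$$

Apply Jensen's inequality and take $M$ large. Using $\rho\ge1/2$ and $\rho\ge e^{-2(1-\rho)}$, we get

$$\varepsilon\ge\frac{\Delta'}{16}\rho^{4t/\bar h+4}\ge\frac{\Delta'}{256}\exp\Big(-\frac{96\,bt}{\bar h\sqrt{\kappa\lambda}}\Big).\qquad\square$$

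*Proof of Theorem 2.* We bound $t$ by each term of $T_\varepsilon$ in turn. The condition on $\varepsilon$ ensures that $\ln\frac{\alpha_{\min}^2\Delta}{256\varepsilon}\ge\frac12\ln\frac\Delta\varepsilon$ and $700\varepsilon\le\Delta$.

*The term $\tau\ln(\Delta/\varepsilon)$.* If $\tau<2$, apply Lemma 4 with $S=\mathcal K$, one block in place of $b$, $\bar h=1/2$, $\chi_k=1$, and $\Delta'=\Delta$.

If $\tau\ge2$, take $k$ with $\tau_k=\tau$ and two coordinates $v,v'$ in block $1$. Use exact gradients and

$$F_k=\frac\mu2\|w\|^2+\frac\mu4(v-v')^2,\qquad F_i=\frac\mu2\|w\|^2-\frac{\sqrt{2\mu\Delta}}{1-\alpha_k}\,v\quad(i\ne k).$$

The initial error is at most $\Delta$, and the minimizer has $v'=\sqrt{\Delta/(2\mu)}\,\alpha_k/(1+\alpha_k)$. An output with $v'=0$ therefore has error at least $\alpha_k^2\Delta/9$.

The server can learn $v'$ only if packet $1$ crosses the link of client $k$ in both directions. This fails with probability at least $(1-1/\tau)^t\ge e^{-2t/\tau}$. In both cases,

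$$t=\Omega\big(\tau\ln(\Delta/\varepsilon)\big). \tag{18}$$

*The terms with $H_\varepsilon$ and $H_\infty$.* Let $S$ attain $H_\varepsilon$ and let $\lambda=\alpha(S)$. If $\sqrt{\kappa\lambda}<24b$, then $\sqrt\kappa H_\varepsilon\le24b\tau$ and (18) suffices. Otherwise, set $h=h_\varepsilon(S)/2$. We claim that if $h>1$, then

$$\sum_{k\in S}[hd_k/8]^b\,[hu_k/8]\,[hE\nu_k(\lambda)/8]\le\frac12. \tag{19}$$

By Definition 1, $\sum_{k\in S}r_k(h,\lambda)<1$. There are two kinds of clients.

- Suppose that $b=m$ or $hd_k\ge1$. Without the divisions by $8$, the $k$-th product equals $r_k(h,\lambda)<1$. One of its factors is then below $1$, so the $k$-th term of (19) is at most $r_k(h,\lambda)/8$.
- Otherwise $b=\lceil\log_2K\rceil$ and $hd_k<1$, so the term is at most $8^{-b}\le K^{-3}$.

Since $K\ge2$, the sum is at most $1/8+K^{-2}<1/2$, which proves (19).

Apply Lemma 4 with $\Delta'=700\varepsilon$, the second choice of $\chi_k$, and $\bar h=h/(8\cdot216\cdot700\,b)$. Either $\bar h<1$, or (19) implies (17). We obtain $t=\Omega(\sqrt\kappa H_\varepsilon/b^2)$.

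Repeat the argument with $\nu_k=\infty$, a set $S$ attaining $H_\infty$, $\chi_k=1$, $\Delta'=\Delta$, and $\bar h=h/8$. It gives $t=\Omega(\sqrt\kappa H_\infty\ln(\Delta/\varepsilon)/b)$.

*The term $Q_\varepsilon$.* If $Q_\varepsilon\le8$, then (18) suffices. Otherwise $\chi=8\mu\varepsilon/V<1$. Give each client its own coordinate $w^{(k)}$ and the objective

$$F_k=\frac\mu2\|w\|^2-\sigma_k\sqrt\chi\,w^{(k)}.$$

The oracle multiplies the gradient of the linear term by a Bernoulli$(\chi)$ coin divided by $\chi$, so its variance is at most $\sigma_k^2$.

The objective is separable and its initial error is $V\chi/(2\mu)=4\varepsilon$. Each coordinate remains unknown to all nodes with probability at least $1-Et\chi$. Hence $\varepsilon\ge4\varepsilon(1-Et\chi)$, that is, $t\ge3Q_\varepsilon/32$.

The largest of the four bounds is $\Omega(T_\varepsilon/b^2)$. □

### C. Proof of Corollary 1

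For $|S|=i$, let $\eta_i=h_\infty(S)$, the least $h\ge1$ with $iq(h)\ge1$. Then $\tau=\eta_1\ge\dots\ge\eta_K$.

If $\eta_i=1$, then $\frac iK\eta_i^2\le\eta_K^2$. Otherwise $iq(\eta_i)=1$, and the endpoint property of $h^2/q(h)$ on $[\eta_K,\tau]$ gives

$$\frac iK\eta_i^2=\frac{\eta_i^2}{Kq(\eta_i)}\le\max\Big\{\eta_K^2,\frac{\tau^2}K\Big\}.$$

Thus $H_\infty=\max(\eta_K,\tau/\sqrt K)$. Solving $Kq(h)\ge1$ for each monomial in $q$, and noting that $1/(Ku)\le\tau/\sqrt K$, gives (10).

With noise, $h_\varepsilon(S)=\min\{\tau,\max(\eta_i,\eta_i')\}$, where $\eta'_i$ is the least $h\ge1$ with $iq(h)hE\nu_k(i/K)\ge1$. The product $i\,\nu_k(i/K)$ is nonincreasing in $i$, so $\eta_i'\le\eta_K'=h'$. The formula for $H_\varepsilon$ follows. □
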